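# Optimal Depth for Sparse FEONet: Exact Solution Operators at the Receptive-Field Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the depth of the sparse finite element operator network (Sparse FEONet) of S. Ko, J. Kim and D. Shin, arXiv:2601.00672. Each layer of this network has one neuron per degree of freedom, and only neurons at mesh distance at most $r$ are connected. Its universal approximation theorem represents the inverse of a finite element matrix but gives no bound on the depth. We prove sharp bounds in terms of $k=1/(rh)$, where $h$ is the mesh size. On the uniform triangulation of the unit square, the inverse of every invertible matrix with the finite element sparsity pattern is represented exactly with $2k+O(k^{4/5})$ layers, and the Poisson problem requires at least $2k-4$. On quasi-uniform meshes of Lipschitz domains in dimension $d\le3$, the optimal depth is of order $k$. For arbitrary matrices it is of order $k^d$. No auxiliary neurons are used, and the networks tolerate polynomially small perturbations of their parameters.

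## 1 Introduction

Operator networks learn the map from the data of a partial differential equation to its solution. The finite element operator network of Lee, Ko and Hong [14] does so by predicting the coefficients of a finite element function. For a linear problem with a varying load, the target is $F\mapsto A^{-1}F$, where $A$ is the $N\times N$ finite element matrix. A fully connected layer has $N^2$ weights, which is prohibitive on fine meshes. Ko, Kim and Shin [12] therefore introduced Sparse FEONet, in which each of the $N$ neurons of a layer sees only the neurons within $r$ mesh edges. Their main theorem states that such a network represents every invertible linear map on a compact set, exactly for ReLU and to any accuracy for other common activations. The proof rests on a generation argument in $\mathrm{GL}_N(\mathbb R)$; see also [5].

That theorem does not control the number of layers, so it does not show that sparsity saves any parameters. Information needs about $k=1/(rh)$ layers to cross the domain, and it is natural to ask whether this many are enough. They would be if the width were unrestricted, since every node could collect the whole input [15]. In Sparse FEONet, however, a node holds a single number. Moreover, all factors of an invertible matrix are invertible, so no coordinate can be cleared and used as working storage.

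The quantitative results known to us at width $N$ use a number of factors of order $N$. Kar, Püschel and Moura [11] state that $N$ factors suffice for almost every complex matrix when the graph has a Hamiltonian cycle, and they ask about shorter factorizations for special classes. For paths, Ye [19] and Ju and Kim [10] factor every matrix into $O(N)$ tridiagonal matrices. Faster constructions use additional storage. Nested dissection [9] can be run on a planar processor array in time $O(h^{-1})$ [18]. Dörich, Maier and Ullmer [6] solve symmetric positive definite finite element systems to accuracy $\varepsilon$ with ReLU networks of depth $O(h^{-1}\log^2(1/(h\varepsilon)))$. Their networks also take the matrix as an input, and they are not confined to the architecture of [12].

This paper makes three contributions. First, we prove the universal approximation theorem of [12], for the same architecture, with the depths below. Here $A$ is any invertible matrix with the finite element sparsity pattern. It need not be symmetric, definite or well conditioned.

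| Target | Mesh | Sufficient depth | Necessary in the worst case |
|---|---|---|---|
| $A^{-1}$ | uniform mesh of [12] | $2k+Ck^{4/5}$ | $2k-4/r$ |
| $A^{-1}$ | Assumption 2.1, $d\le 3$ | $Ck$ | $ck$ |
| any matrix | Assumption 2.1, any $d$ | $Ck^d$ | $ck^d$ |

For fixed $r$, the solution operator thus needs $O(N^{1/d})$ layers and $O(N^{1+1/d})$ weights. Next, we prove the lower bounds in the last column. On the mesh of [12], exact representation costs asymptotically no more depth than sending one number between opposite corners. Finally, we show that logarithmically many bits per parameter suffice.

Several ingredients come from earlier work. The multilevel elimination is a variant of nested dissection and of the ULV factorization [4]. Permutations are routed as in [1, 2]. Reductions to boundedly many block shears appear in [13, 17], and we give a version with norm bounds. Computing in occupied registers and cancelling their contents is an idea of Ben-Or and Cleve [3], recently used on lattices in [7]. The passage from matrix products to networks follows [12]. The new steps are the factorization of dense blocks without spare coordinates in Proposition 3.7, its combination with elimination, and the argument for the leading constant.

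Section 2 fixes the setting, and Section 3 factors dense blocks into local matrices. Section 4 proves the approximation, optimality and stability theorems. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Finite element methods

Let $D\subset(0,1)^d$ be a connected Lipschitz domain and let $0<h\le1$. Consider a finite element basis $\{\phi_v\}_{v\in V}$ with $N=|V|$. We call $v$ a *node* and write $x_v\in\overline D$ for its position. Several nodes may share a position. Two nodes are adjacent in the graph $G$ if the supports of their basis functions overlap in a set of positive measure. The graph distance is denoted by $d_G$.

**Assumption 2.1.** There is a constant $\gamma\ge1$ with the following properties.

- **(A1)** Every point of $\overline D$ is within distance $\gamma h$ of a node, and every ball of radius $h$ contains at most $\gamma$ nodes.
- **(A2)** Adjacent nodes satisfy $|x_u-x_v|\le\gamma h$, and all nodes satisfy $d_G(u,v)\le\gamma(1+|x_u-x_v|/h)$.

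These conditions hold for scalar or vector Lagrange elements of fixed degree on shape-regular, quasi-uniform triangulations. If Dirichlet nodes are removed, (A2) asks that the remaining nodes stay locally connected. The domain may have holes.

The *model mesh* is the one used in [12]. Here $D=(0,1)^2$ and $h=1/n$ with $n\ge3$, and each grid square is cut along its diagonal of direction $(1,-1)$. The elements are piecewise linear, with nodes $(ih,i'h)$ for $1\le i,i'\le n-1$. This mesh satisfies Assumption 2.1 with an absolute constant.

Assumption 2.1 is in force throughout. The letters $C$ and $c$ denote positive constants that depend only on $D$ and $\gamma$ and may change from line to line. The word "bounded" and the symbol $\simeq$ refer to such constants. In particular, $N\simeq h^{-d}$, and a graph ball of radius $r\ge1$ has at most $Cr^d$ nodes. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal B(x,\omega)$ for an open Euclidean ball.

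### 2.2 Sparse finite element operator networks

Fix an integer $1\le r\le1/h$, which is the connectivity level $C_\ell$ of [12], and put
$$k=\frac1{rh}.$$
A matrix $W\in\mathbb R^{V\times V}$ is *$r$-local* if $W_{uv}=0$ whenever $d_G(u,v)>r$. Finite element matrices of differential operators are $1$-local. A *sparse network of depth $L$* with componentwise activation $\sigma$ is a map
$$\mathcal N=\mathcal A_L\circ\sigma\circ\mathcal A_{L-1}\circ\cdots\circ\sigma\circ\mathcal A_1,\qquad \mathcal A_\ell(z)=W_\ell z+b_\ell,$$
in which every $W_\ell\in\mathbb R^{V\times V}$ is $r$-local. The output layer is affine, as in the proofs of [12]. Each layer has at most $CNr^d$ weights.

## 3 Methodology: Local Factorization of Dense Blocks

In this section we apply a dense matrix to a few nodes quickly by borrowing the nodes around them. The borrowed nodes carry unknown values, which must be restored.

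A matrix *acts on* $S\subset V$ if it is the direct sum of a matrix on $S$ and the identity on $V\setminus S$. A *shear* is a map $z_Y\leftarrow z_Y+Bz_X$ that fixes all other coordinates, where the source $X$ and the target $Y$ are disjoint and $\|B\|\le1$. Its norm is at most $2$. If $X$ and $Y$ are partitioned, the shear is the product of the shears given by the blocks of $B$. We call this *splitting* the shear.

**Definition 3.1 (Stable factorization).** A factorization $W_L\cdots W_1$ has *length* $L$. Its *growth* is the maximum of $1$ and the norms $\|W_j\cdots W_i\|$ with $i\le j$. It is *stable* if every factor has norm at most $2$ and its growth is at most $Ch^{-C}$.

We use three elementary facts.

- **(F1)** If each factor in a factorization of growth $\Gamma$ is replaced by a factorization of growth at most $\Gamma'$, the result has growth at most $\Gamma\Gamma'^2$. Growth is also submultiplicative under concatenation. Hence a bound $Ch^{-C}$ survives boundedly many such operations.
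- **(F2)** Factorizations whose factors act on pairwise disjoint sets can be padded with identities and multiplied termwise. The resulting length and growth are the maxima of the individual ones, and the bound $2$ on the factors is preserved.
- **(F3)** A matrix of norm at most $2$ acting on a connected set of $q$ nodes is a product of $O(q^3)$ matrices that are $1$-local, have norm at most $2$ and act on that set.

For (F3), take a singular value decomposition and write its orthogonal factors as $O(q^2)$ Givens rotations and signs. Each rotation is conjugated to one on an edge by at most $q$ swaps along a path.

**Lemma 3.2.** *A matrix of norm at most $2$ acting on $S$ is a product of boundedly many shears and diagonal matrices, all acting on $S$ and of norm at most $2$.*

*Proof.* We may assume $m=|S|\ge2$. By the singular value decomposition, it suffices to treat orthogonal matrices. Call a direct sum of plane rotations and signs, in any ordering of the nodes, a *rotation layer*. For $|\theta|\le\pi/2$,
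$$\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}=\begin{pmatrix}1&-\tan\frac\theta2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \sin\theta&1\end{pmatrix}\begin{pmatrix}1&-\tan\frac\theta2\\0&1\end{pmatrix}.$$
Every other plane rotation is the negative of one of these. Thus a rotation layer is a product of three shears and a diagonal sign matrix.

The cosine–sine decomposition [16] writes an orthogonal matrix of order $m$ as $(O_1\oplus O_2)\Theta(O_3\oplus O_4)$. Here $\Theta$ is a rotation layer and each $O_i$ is orthogonal of order $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$. Applying it twice leaves boundedly many orthogonal matrices $O$, each of order at most $\lceil m/4\rceil\le m/2$.

For such an $O$, choose equally many further nodes of $S$. The real Schur form gives $O=U\Theta U^T$, with $U$ orthogonal and $\Theta$ a rotation layer. Put
$$H_U=\begin{pmatrix}0&U\\-U^T&0\end{pmatrix}=\begin{pmatrix}I&U\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-U^T&I\end{pmatrix}\begin{pmatrix}I&U\\0&I\end{pmatrix}.$$
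The identity $O\oplus I=H_U(I\oplus\Theta)H_{-U}$ finishes the proof. ∎

We first implement shears on a grid of cells, and then locate such grids in the mesh.

**Definition 3.3 (Arrays and rounds).** Let $t$ be a power of two, let $s\ge2$ be an integer and let $\kappa\ge1$. An *array of side $t$* is a family of disjoint subsets of $V$, called *cells*, indexed by $\{1,\dots,t\}^d$. Each cell has between $s$ and $\kappa s$ nodes. Two cells are neighbors if their indices differ by a coordinate unit vector. A *round* is a matrix that acts on the array and is block diagonal for some grouping of the cells into singletons and pairs of neighbors.

In the next two lemmas the constants may also depend on $\kappa$. We write $w=\lfloor s/2\rfloor\ge s/3$.

**Lemma 3.4.** *Every permutation of the nodes of an array of side $t$ is a product of at most $Ct$ rounds that are permutations.*

*Proof.* We use two classical facts [1, 2]. First, a permutation of a finite product $I\times I'$ is a composition of three permutations, of which the outer two change only the first coordinate and the middle one only the second. Second, odd–even transposition sort realizes any permutation of $\{1,\dots,t\}$ in $t$ steps. Its steps alternately exchange some of the pairs $(1,2),(3,4),\dots$ and some of the pairs $(2,3),(4,5),\dots$.

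Suppose that the permutation moves at most $s$ nodes per cell. Choose $s$ nodes in each cell, including all moved ones, and identify them with $\{1,\dots,t\}^d\times\{1,\dots,s\}$. Repeated use of the first fact gives $2d+1$ permutations, each changing one coordinate. Changing the last coordinate takes one round. Changing any other takes $t$ rounds by the second fact.

A general permutation is a product of two involutions. Color the nodes with $\lceil3\kappa\rceil$ colors, using each color at most $w$ times per cell. Group the transpositions of an involution according to the colors of their endpoints. There are boundedly many groups, and each moves at most $2w\le s$ nodes per cell. ∎

**Lemma 3.5.** *A shear acting on at most $m$ nodes of an array of side $t$ has a stable factorization into at most*
$$C\Big(t+\frac{m^2}{s^2t^d}\Big)$$
*rounds.*

*Proof.* After splitting into boundedly many shears, we may assume that the source and the target each have at most $m'=\min\{m,wt^d\}$ nodes. Let $u\le t$ be the least power of two, $u\ge1$, with $wu^d\ge m'$. Divide the array into $g=(t/u)^d$ subcubes of $p=u^d$ cells, with subcube $1$ in the lowest corner. Since $p\le\max\{1,2^dm/w\}$,
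$$\lceil p/g\rceil=\lceil p^2/t^d\rceil\le C\Big(1+\frac{m^2}{s^2t^d}\Big).\tag{1}$$

Number the cells of each subcube along a Hamiltonian path. In each cell choose two disjoint *slots* of $w$ nodes. Let $\xi_\alpha,\eta_\alpha\in(\mathbb R^w)^p$ be the contents of the first and second slots in subcube $\alpha$. By conjugating with a permutation (Lemma 3.4) and padding with zeros, we reduce to the shear
$$\eta_1\leftarrow\eta_1+B\xi_1,\qquad B=(B_{ij})_{i,j=1}^p,\quad B_{ij}\in\mathbb R^{w\times w},\quad\|B\|\le1.$$

*Step 1: dividing the work.* The product $\pi$ of $(1\,2)(3\,4)\cdots$ and $(2\,3)(4\,5)\cdots$ is a $p$-cycle. Partition $\{0,\dots,p-1\}$ into $g$ possibly empty intervals $I_\alpha$ of size at most $\lceil p/g\rceil$. Let $B_\alpha$ keep the blocks $B_{ij}$ with $i=\pi^\tau(j)$ for some $\tau\in I_\alpha$, and let it vanish elsewhere. Then $\sum_\alpha B_\alpha=B$. Put $\mathbf B=\operatorname{diag}(B_1,\dots,B_g)$.

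In a subcube with $I_\alpha\ne\emptyset$, permute the first slots by $\pi^{\min I_\alpha}$. For each successive $\tau\in I_\alpha$, let every cell $i$ add $\pm B_{i,\pi^{-\tau}(i)}$ times its first slot to its second slot, and then advance the first slots by $\pi$. This takes three rounds for each $\tau$. At the end, return the first slots to their original places.

Running all subcubes in parallel implements
$$\eta\leftarrow\eta\pm\mathbf B\xi\tag{2}$$
in $C(u+\lceil p/g\rceil)$ rounds of norm at most $2$. Any consecutive run of the operations just listed has the form $(\xi,\eta)\mapsto(P\xi,\eta+B'\xi)$, with $P$ a permutation and $\|B'\|\le p\le N$. By (F1), the factorization is stable.

*Step 2: broadcasting.* For $v=t,t/2,\dots,2u$ in turn, perform the following in all dyadic subarrays of side $v$ in parallel. Add the vector $\xi_\alpha$ of the lowest corner subcube to that of the lowest corner subcube of each of the other $2^d-1$ children, one child at a time. To carry out one addition, exchange the source slots with the second slots of the target subcube, add within cells, and exchange back. This takes $Cv$ rounds, so the total is $Ct$.

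The resulting map on $(\xi_1,\dots,\xi_g)$ is given by an invertible $g\times g$ matrix $T$, acting blockwise, with $Te_1=\mathbf 1$. Here $\mathbf 1$ is the all-ones vector. Set
$$F_0=T,\qquad F_1=T\operatorname{diag}(2,1,\dots,1),\qquad\text{so that}\qquad F_1-F_0=\mathbf 1e_1^T.$$
In the factorization of $F_i$, at most $2^d\log_2t+1$ rounds are not permutations. These rounds and their inverses have norm at most $2$. Hence $F_i$, $F_i^{-1}$ and their transposes have stable factorizations into $Ct$ rounds. The same holds on the second slots.

*Step 3: cancelling the borrowed values.* Apply $F_j$ to $\xi$ and $F_i^{-T}$ to $\eta$, perform (2) with the sign $(-1)^{i+j}$, and undo the first two maps. The outcome is
$$\eta\leftarrow\eta+(-1)^{i+j}F_i^T\mathbf BF_j\,\xi.$$
Doing this for all $i,j\in\{0,1\}$ adds to $\eta$ the vector
$$(F_1-F_0)^T\mathbf B(F_1-F_0)\xi=\Big(\sum_\alpha B_\alpha\xi_1,\,0,\dots,0\Big)=(B\xi_1,0,\dots,0).$$
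Nothing else changes. The length bound follows from (1), and stability follows from (F1). ∎

**Lemma 3.6.** *There are constants $\omega_0,h_0>0$ such that, for $h\le h_0$, some length $\delta\le\omega_0$ with $\delta\simeq rh$ has the following property. Let $x\in\overline D$ and let $t$ be a power of two with $t\delta\le\omega_0$. Then the nodes in $\mathcal B(x,t\delta)$ belong to an array of side $t$ with $s\ge cr^d$ and $\kappa\le C$. Each round of this array of norm at most $2$ is a product of boundedly many $r$-local matrices of norm at most $2$, acting on the nodes in $\mathcal B(x,Ct\delta)$.*

*Proof.* Cover $\overline D$ by finitely many open sets $U$, each with a bi-Lipschitz homeomorphism $\Phi$ of $\mathbb R^d$ such that $\Phi(U\cap\overline D)=\Phi(U)\cap\{y_d\ge0\}$. Let $\lambda_0$ be a common bi-Lipschitz constant. If $\omega_0$ is small and $\omega\le\omega_0$, then in one of these charts the cube with center $\Phi(x)$ and side $2\lambda_0\omega$ lies in $\Phi(U)$. This cube contains $\Phi(\mathcal B(x,\omega))$ and meets the half-space in a box with sides between $\lambda_0\omega$ and $2\lambda_0\omega$. Composing $\Phi^{-1}$ with an affine map gives a $\lambda$-bi-Lipschitz homeomorphism $\Psi$ of $\mathbb R^d$, with $\lambda=\lambda(D)$, such that
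$$\overline D\cap\mathcal B(x,\omega)\subset\Psi([0,\omega]^d)\subset\overline D.$$

Put $C_1=\gamma(1+2\lambda\sqrt d)$ and $c_0=\min\{\omega_0,1/C_1\}$. For a large constant $C_0\ge1$, set
$$\delta=h\max\{C_0,c_0r\},\qquad h_0=\omega_0/C_0.$$
Take $\omega=t\delta$ and partition $[0,\omega]^d$ into $t^d$ cubes of side $\delta$. The nodes in their images under $\Psi$ form the cells. Each image contains a ball of radius $\delta/(2\lambda)$ and has diameter at most $\lambda\sqrt d\,\delta$. By (A1), if $C_0$ is large, each cell has at least two nodes and its size is $\simeq(\delta/h)^d\simeq r^d$.

By (A2), nodes in equal or neighboring cells are at graph distance at most $C_1\delta/h$. If $\delta=c_0rh$, every round is therefore $r$-local. Otherwise each block of a round lies in a graph ball of radius $C_1C_0$ centered at one of its own nodes. These balls are connected and have bounded size, and each meets boundedly many others. Color them with boundedly many colors so that balls of one color are disjoint, and apply (F3) and (F2) to each color. ∎

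Let $J=\lfloor\log_2k\rfloor$. For $0\le j\le J$, let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$, with common faces assigned so that the partitions are nested. Write $V_Q$ for the set of nodes in $Q$.

**Proposition 3.7.** *Let $0\le j\le J$ and $\|R\|\le2$. Suppose that $R$ is block diagonal for $\{V_Q\}_{Q\in\mathcal Q_j}$ and that each block acts on at most $m$ nodes. Then $R$ has a stable factorization into at most*
$$C\big(2^{-j}k+m^2(2^jh/r)^d\big)\tag{3}$$
*$r$-local matrices.*

*Proof.* If $h>h_0$, then $N$ is bounded and (F3) applies. So let $h\le h_0$, where we are free to decrease $h_0$. Let $t\ge1$ be the least power of two with $t\delta>\sqrt d\,2^{-j}$. Since $\delta\le C2^{-j}$, we have $t\delta\simeq2^{-j}$ and $t\simeq2^{-j}k$.

Suppose that $t\delta\le\omega_0$. By Lemma 3.6, each nonempty $V_Q$ lies in an array of side $t$ with $s^2t^d\ge c\,(r/(2^jh))^d$. Lemmas 3.2, 3.5 and 3.6 give a stable factorization of its block with length (3). The factors act within distance $C2^{-j}$ of $Q$. Color the cubes with boundedly many colors so that these neighborhoods are disjoint within each color, and apply (F2).

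Now suppose that $t\delta>\omega_0$. Then $2^j\le C$, so it suffices to factor a single block with length $C(k+m^2(h/r)^d)$. Redefine $t$ as the largest power of two with $t\delta\le\omega_0$, so that $t\simeq k$. Fix a cover of $\overline D$ by balls $\mathcal B_0,\dots,\mathcal B_q$ of radius $\omega_0/2$ centered in $\overline D$. The nodes of each ball lie in an array of side $t$.

Since $D$ is connected, we can number the balls so that for each $i\ge1$ there is $i'<i$ with $D\cap\mathcal B_i\cap\mathcal B_{i'}\ne\emptyset$. For small $h_0$, each of these open sets contains at least $\theta N\ge2$ nodes, where $\theta>0$ is a constant. Any set of at most $\theta N$ marked nodes can then be moved into $\mathcal B_0$. Indeed, for $i=q,\dots,1$, permute the nodes of $\mathcal B_i$ so that its marks land in $\mathcal B_{i'}$. By Lemmas 3.4 and 3.6, this takes $Ck$ factors.

By Lemma 3.2 and splitting, the block is a product of boundedly many diagonal matrices and shears, each shear acting on at most $\min\{m,\theta N\}$ nodes. Conjugate each shear into $\mathcal B_0$ and apply Lemmas 3.5 and 3.6. In both cases stability follows from (F1). ∎

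## 4 Theoretical Analysis

### 4.1 Universal approximation theorem

We bound the depth in terms of the amount of information that a matrix sends across the boundaries of cubes.

**Definition 4.1 (Cut rank).** For $S\subset V$, let $\Pi_S$ be the coordinate projection onto $\mathbb R^S\subset\mathbb R^V$. Set
$$\rho(M,S)=\operatorname{rank}(\Pi_SM-M\Pi_S)=\operatorname{rank}M_{S,V\setminus S}+\operatorname{rank}M_{V\setminus S,S},$$
and let $\rho_j(M)=\max_{Q\in\mathcal Q_j}\rho(M,V_Q)$.

The following factorization theorem is our main result.

**Theorem 4.2.** *Every $M\in\mathbb R^{V\times V}$ with $\|M\|\le1$ has a stable factorization into $L$ matrices that are $r$-local, where*
$$L\le C\Big(k+(h/r)^d\sum_{j=1}^J2^{jd}\rho_j(M)^2\Big).\tag{4}$$
*Moreover, one can achieve the following lengths.*

1. *$L\le Ck^d$ for every such $M$.*
2. *$L\le Ck$ if $d\le3$ and $M$ is a scalar multiple of $A^{-1}$ for an invertible $1$-local matrix $A$.*
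3. *$L\le2k+Ck^{4/5}$ for $M$ as in part 2 on the model mesh, with an absolute constant $C$.*

The proof eliminates nodes cube by cube. Orthogonal transformations prevent the norm of the remaining matrix from increasing.

**Lemma 4.3.** *Let $M$ act on $U$, let $\|M\|\le1$ and let $S\subset U$. There are a set $S_0\subset S$ with $|S\setminus S_0|\le\rho(M,S)$ and a factorization $M=PM'R$ such that:*

- *$P$ and $R$ act on $S$, $P$ is orthogonal, and $\|R\|\le\sqrt2$;*
- *$M'$ acts on $U\setminus S_0$ and $\|M'\|\le1$;*
- *$\rho(M',S')\le\rho(M,S')$ whenever $S'\supset S$ or $S'\cap S=\emptyset$.*

*Proof.* Write $\rho=\rho(M,S)$. If $\rho\ge|S|$, take $S_0=\emptyset$ and $P=R=I$. Otherwise consider
$$\mathcal Y=\{y\in\mathbb R^S:M^Ty\in\mathbb R^S\},\qquad\mathcal Z=\{z\in\mathbb R^S:Mz\in\mathcal Y\}.$$
The codimension of $\mathcal Y$ in $\mathbb R^S$ is $\operatorname{rank}M_{S,V\setminus S}$. The condition $Mz\in\mathbb R^S$ imposes $\operatorname{rank}M_{V\setminus S,S}$ equations on $z\in\mathbb R^S$. Hence $\mathcal Z$ has codimension at most $\rho$.

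Choose subspaces $\mathcal Z_0\subset\mathcal Z$ and $\mathcal Y_0\subset\mathcal Y$ of dimension $|S|-\rho$ with $M\mathcal Z_0\subset\mathcal Y_0$. Choose $S_0\subset S$ of that size, and orthogonal matrices $P$ and $O$ acting on $S$ with $P\mathbb R^{S_0}=\mathcal Y_0$ and $O\mathbb R^{S_0}=\mathcal Z_0$. Then $\widetilde M=P^TMO$ satisfies
$$\widetilde M\mathbb R^{S_0}\subset\mathbb R^{S_0},\qquad\widetilde M^T\mathbb R^{S_0}\subset\mathbb R^S.$$
With respect to $S_0$ and its complement, the first inclusion gives
$$\widetilde M=\begin{pmatrix}T_0&T_1\\0&M_1\end{pmatrix}=\begin{pmatrix}I&0\\0&M_1\end{pmatrix}\begin{pmatrix}T_0&T_1\\0&I\end{pmatrix}=:M'T.$$
By the second inclusion, the columns of $T_1$ outside $S$ vanish, so $T$ acts on $S$. Both block rows of $T$ have norm at most $1$, so $\|T\|\le\sqrt2$. Put $R=TO^T$. Since $\widetilde M$ acts on $U$ and has norm at most $1$, the second assertion holds.

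For $S'$ as stated, $\Pi_{S'}$ commutes with $P$ and $O$, and thus $\rho(\widetilde M,S')=\rho(M,S')$. The off-diagonal blocks of $M'$ for this cut arise from those of $\widetilde M$ by setting rows and columns to zero. Their ranks cannot increase. ∎

*Proof of (4) and of parts 1 and 2 of Theorem 4.2.* Apply Lemma 4.3 to the cubes of $\mathcal Q_J$ one at a time, then to those of $\mathcal Q_{J-1}$, and so on. If the current matrix acts on $U$, take $S=U\cap V_Q$. Its cut ranks at $S$ and at $V_Q$ agree. By the last assertion of the lemma, they are at most $\rho(M,V_Q)$. After level $j$ we obtain
$$M=P_J\cdots P_j\,M_j\,R_j\cdots R_J,\tag{5}$$
where $\|M_j\|\le1$ and $M_j$ acts on a set with at most $\rho_j(M)$ nodes in each cube of $\mathcal Q_j$. Since $\rho_0(M)=0$, we have $M_0=I$.

The matrices $P_i$ and $R_i$ are block diagonal for $\mathcal Q_i$, with $\|P_i\|=1$ and $\|R_i\|\le\sqrt2$. Thus (5) has growth at most $2^{(J+1)/2}\le\sqrt{2k}$. For $i<J$, each block acts on at most $2^d\rho_{i+1}(M)$ nodes. For $i=J$, each block acts on at most $Cr^d$ nodes, and (3) is bounded. Summing (3) over the levels gives (4), and (F1) gives stability.

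For part 1, we have $\rho_j(M)\le2\max_Q|V_Q|\le C(2^jh)^{-d}$. The second term of (4) is then at most $C(h/r)^dh^{-2d}=Ck^d$.

For part 2, we use the identity
$$\Pi_SA^{-1}-A^{-1}\Pi_S=A^{-1}(A\Pi_S-\Pi_SA)A^{-1}.$$
It shows that $\rho(A^{-1},S)=\rho(A,S)$, a form of the nullity theorem [8]. For $S=V_Q$, row $v$ of $A\Pi_S-\Pi_SA$ vanishes unless $x_v$ is within $\gamma h$ of $\partial Q$. By (A1),
$$\rho_j(M)\le C(2^jh)^{1-d}.\tag{6}$$
Since $2^jh\le1$ and $d\le3$,
$$(h/r)^d2^{jd}\rho_j(M)^2\le Cr^{-d}(2^jh)^{2-d}\le Cr^{-1}(2^jh)^{-1}=C2^{-j}k.$$
Consequently,
$$P_i\text{ and }R_i\text{ have stable }r\text{-local factorizations of length at most }C2^{-i}k.\tag{7}$$
These lengths sum to at most $Ck$. ∎

By (7), almost all of the length is spent on the coarsest levels. To obtain the leading constant, we stop the elimination early and transport the few surviving values to the center of the square. The next lemma moves them at the full speed of $r$ edges per layer.

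**Lemma 4.4.** *Suppose that $q$ nodes are marked on a path of $a$ nodes in $G$. A product of at most $a/r+q$ permutations, each $r$-local and acting on the path, carries the marks to its first $q$ nodes.*

*Proof.* Let the marked positions be $p_1<\dots<p_q$. At time $\tau\ge0$, place mark $i$ at
$$p_i(\tau)=\max\{i,\;p_i-r(\tau-i+1)_+\}.$$
Then $p_i(0)=p_i$ and $0\le p_i(\tau)-p_i(\tau+1)\le r$. Moreover, $p_{i+1}(\tau+1)>p_i(\tau)$. The exchanges of $p_i(\tau)$ with $p_i(\tau+1)$ are therefore disjoint and form one $r$-local permutation. All marks have arrived by time $q-1+\lceil a/r\rceil$. ∎

*Proof of part 3 of Theorem 4.2.* By part 2, we may assume that $k=n/r$ exceeds a large absolute constant. Choose $K=2^j$ with $k^{1/5}/2<K\le k^{1/5}$, and consider (5) at this level. By (7), the factors $P_i$ and $R_i$ with $i\ge j$ have total length at most $Ck/K\le Ck^{4/5}$.

Mark the nodes on which $M_j$ acts. By (6), each of the $K^2$ squares of $\mathcal Q_j$ has at most $Cn/K$ marks, so their total number is $m\le CnK$. Call a matrix *cheap* if it has norm at most $2$, is block diagonal for $\mathcal Q_j$, and acts on at most $2m$ nodes. By Proposition 3.7, a cheap matrix has a stable factorization of length at most
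$$C\big(k/K+K^4/r^2\big)\le Ck^{4/5}.$$
Any rearrangement of the marks within their squares can be performed by a cheap permutation.

The nodes of each square form a rectangle with between $n/(2K)$ and $2n/K$ rows and columns. Let $Q_*=[\frac12,\frac12+\frac1K)^2$, and let $(i_*h,i_*h)$ be a middle node of it. Then $|i_*-n/2|\le n/K$. Every row or column with index within $n/(8K)$ of $i_*$ meets $Q_*$. Since $K^3\le n^{3/5}$ and $k$ is large, the quantities $CK$ and $CK^2$ below are smaller than $n/(8K)$.

We move the marks in four stages.

1. Spread the marks of each square as evenly as possible over its rows. This is cheap. Each row of a square now has at most $C$ marks, so each row of the mesh has at most $CK$.

2. Split every row of the mesh into the paths with column indices $i_*,i_*-1,\dots,1$ and $i_*+1,\dots,n-1$. Apply Lemma 4.4 to all these paths in parallel, using at most $k/2+k/K+CK$ factors. The marks are now within $CK$ columns of $i_*$. They lie in the vertical strip of $K$ squares containing $Q_*$, and each of these squares has at most $Cn$ marks.

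3. Spread the marks of each square of this strip as evenly as possible over its columns. This is cheap. Each column of a square now has at most $CK$ marks, so each column of the mesh has at most $CK^2$.

4. Repeat stage 2 in the columns, using at most $k/2+k/K+CK^2$ factors. The marks are now within $CK^2$ rows of $i_*$, and hence all lie in $Q_*$.

The product $Z$ of these permutations has a stable factorization of length at most $k+Ck^{4/5}$. By transposition, so does $Z^T$. The matrix $ZM_jZ^T$ acts on $m$ nodes of $Q_*$, so it is cheap. Hence
$$M_j=Z^T(ZM_jZ^T)Z$$
has a stable factorization of length at most $2k+Ck^{4/5}$. Inserting it into (5) and using (F1) proves the claim. ∎

**Remark 4.5.** Parts 2 and 3 use only (6). Cut rank is subadditive under sums and products and invariant under inversion. Both parts therefore hold for any fixed expression formed from $1$-local matrices by these operations, with $C$ depending on the expression. An example is $A^{-1}$ times a mass matrix.

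We now pass to networks. For $M\ne0$, let $L(M)$ be the smallest length that Theorem 4.2 provides for $M/\|M\|$, and let $L(0)=1$. Cut ranks do not change under this scaling, so $L(M)$ obeys (4) and parts 1–3.

**Theorem 4.6 (Exact representation by ReLU networks).** *For every $M\in\mathbb R^{V\times V}$ and every nonempty compact set $\mathcal K\subset\mathbb R^V$, a sparse ReLU network of depth $L(M)$ satisfies $\mathcal N(x)=Mx$ on $\mathcal K$.*

*Proof.* We may assume $L=L(M)\ge2$. Let $M/\|M\|=W_L\cdots W_1$ be the stable factorization, let $\Gamma$ be its growth, and put $\beta=2\Gamma\max_{x\in\mathcal K}\|x\|$. Choose $b_1=\beta\mathbf 1$ and $b_\ell=\beta(\mathbf 1-W_\ell\mathbf 1)$ for $1<\ell<L$. By induction, for $x\in\mathcal K$ the hidden pre-activations are
$$z_\ell=W_\ell\cdots W_1x+\beta\mathbf 1.\tag{8}$$
Indeed, these vectors are nonnegative, so ReLU leaves them unchanged. The output layer $z\mapsto\|M\|W_L(z-\beta\mathbf 1)$ returns $Mx$. ∎

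**Theorem 4.7 (General activations).** *Suppose that $\sigma$ has a nonzero derivative at some point $t_0$. For every $M$, every nonempty compact set $\mathcal K$ and every $\varepsilon>0$, a sparse $\sigma$-network of depth $L(M)$ satisfies $\sup_{x\in\mathcal K}\|\mathcal N(x)-Mx\|<\varepsilon$. In particular, the depth does not depend on $\varepsilon$.*

*Proof.* As in [12], put
$$\sigma_\mu(y)=\frac{\sigma(t_0+\mu y)-\sigma(t_0)}{\mu\,\sigma'(t_0)}.$$
By differentiability, $\sigma_\mu(y)\to y$ uniformly on bounded sets as $\mu\to0$. Induction over the layers shows that
$$\|M\|W_L\circ\sigma_\mu\circ W_{L-1}\circ\cdots\circ\sigma_\mu\circ W_1$$
converges to $M$ uniformly on $\mathcal K$. The scalings and shifts in $\sigma_\mu$ can be absorbed into the neighboring affine maps without changing their sparsity. ∎

Part 1 also applies to nonlinear targets. It shows that the sparse architecture never needs more than a constant multiple of the weights of the dense one.

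**Corollary 4.8.** *On any compact set, a fully connected ReLU network $\mathbb R^N\to\mathbb R^N$ of width $N$ and depth $L_0$ coincides with a sparse ReLU network of depth at most $CL_0k^d$, which has at most $CL_0N^2$ weights.*

*Proof.* Apply Theorem 4.6 to each weight matrix on the compact set of inputs that it receives, and add the original bias in the last layer of that subnetwork. The number of weights is at most $CL_0k^d\cdot Nr^d\le CL_0N^2$. ∎

### 4.2 Optimality

The three bounds are matched by the standard parameter-counting and receptive-field arguments. By the Poisson problem we mean $-\Delta u=f$ in $D$ with $u=0$ on $\partial D$. The network receives the load vector $F_v=\int_Df\phi_v$ and predicts $\sum_v\mathcal N(F)_v\phi_v$.

**Theorem 4.9 (Lower bounds).**

1. *For almost every $M$, a sparse ReLU network that equals $M$ on a set of positive measure has depth at least $ck^d$.*
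2. *Suppose that $\operatorname{supp}\phi_v\subset\mathcal B(x_v,\gamma h)$ for all $v$. There are a smooth $f$ and $\varepsilon_0>0$, depending only on $D$, with the following property. Every sparse network of depth at most $ck$, with any activation, has relative $L^2$ error at least $\varepsilon_0$ for the Poisson problem with one of the loads $\pm f$.*
3. *Let $A$ be the Poisson matrix on the model mesh. Every sparse network of depth less than $2k-4/r$, with any activation, satisfies*
$$\sup_{\|x\|\le1}\|\mathcal N(x)-A^{-1}x\|\ge\min_{u,v}(A^{-1})_{uv}>0.$$

*Proof.* For part 1, some activation pattern occurs on a set of positive measure on which the network equals $M$. Hence $M=W_LD_{L-1}W_{L-1}\cdots D_1W_1$ with diagonal matrices $D_\ell$, and so $M$ is a product of $L$ matrices that are $r$-local. Such products form the image of a polynomial map in at most $CLNr^d$ variables. This image is a null set if $CLNr^d<N^2$. Since $N/r^d\simeq k^d$, the claim follows.

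For the other parts, note that the output at a node depends only on the inputs within graph distance $Lr$.

For part 2, fix balls $\mathcal B',\mathcal B''\subset D$ at distance $a>0$, and a nonzero smooth $f\ge0$ supported in $\mathcal B'$. The solution $u$ is positive in $D$ by the strong maximum principle. If $L\le ak/(4\gamma)$, then $\gamma h(Lr+2)<a$. The predictions for $f$ and $-f$ therefore agree on $\mathcal B''$. The exact solutions are $u$ and $-u$, so one relative error is at least $\varepsilon_0=\|u\|_{L^2(\mathcal B'')}/\|u\|_{L^2(D)}$.

For part 3, we have $A=4I-E$, where $E$ is the adjacency matrix of the connected square grid. Its spectral radius is less than $4$, so $A^{-1}=\frac14\sum_{i\ge0}(E/4)^i$ has positive entries. Along an edge of $G$, the sum of the two node indices changes by at most one. Thus the nodes $u$ at $(h,h)$ and $v$ at $(1-h,1-h)$ are at distance $2(n-2)$. If $L<2k-4/r$, then $Lr<2(n-2)$ and $\mathcal N(e_u)_v=\mathcal N(-e_u)_v$. One of these two inputs gives an error of at least $(A^{-1})_{vu}$. ∎

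Galerkin solutions converge as $h\to0$. On fine meshes, part 2 therefore forces depth of order $k$ for any network that represents $A^{-1}$ on these two load vectors.

### 4.3 Stability

A short factorization would be of little use if it relied on exponentially large cancellations. The growth bound excludes this. We normalize $M$ so that errors are measured relative to its norm.

**Theorem 4.10 (Stability).** *Let $\|M\|=1$, let $\mathcal K$ be the unit ball and let $0<\varepsilon\le1$. In the network of Theorem 4.6, the weight matrices have norm at most $2$, and the biases and hidden states have norm at most $Ch^{-C}$. If every weight matrix and bias is perturbed by at most $c\varepsilon h^C$ in norm, the output on $\mathcal K$ changes by at most $\varepsilon$.*

*Proof.* Here $\beta=2\Gamma$. By (8), the hidden pre-activations have entries at least $\Gamma\ge1$ and norm at most $3\Gamma\sqrt N$. The biases have norm at most $6\Gamma\sqrt N$. This proves the first assertion.

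Let the perturbations have norm at most $\zeta=\varepsilon/(5L\Gamma^2\sqrt N)$. Let $e_\ell$ be the change in the $\ell$-th pre-activation, with $e_0=0$. Suppose that $\|e_i\|\le1$ for all $i<\ell$. The earlier pre-activations are then nonnegative, so for $i\le\ell$,
$$e_i=W_ie_{i-1}+g_i,\qquad\|g_i\|\le\zeta(3\Gamma\sqrt N+1)+\zeta\le5\Gamma\sqrt N\,\zeta.$$
It follows that
$$\|e_\ell\|\le\sum_{i=1}^{\ell}\|W_\ell\cdots W_{i+1}\|\,\|g_i\|\le5L\Gamma^2\sqrt N\,\zeta=\varepsilon.$$
This closes the induction and bounds the output error $e_L$. Since $L$, $\Gamma$ and $N$ are at most $Ch^{-C}$, we have $\zeta\ge c\varepsilon h^C$. ∎

Thus $O(\log(2/(h\varepsilon)))$ bits per parameter suffice, whatever the condition number of $M$.

## 5 Concluding Remarks

We have determined the depth in the universal approximation theorem for Sparse FEONet. In dimension at most three, finite element solution operators need depth of order $1/(rh)$, while general matrices need depth of order $(rh)^{-d}$. On the model mesh, the optimal depth is $(2+o(1))/(rh)$ as $rh\to0$. To first order, the restriction to one neuron per node costs nothing there.

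These results concern representation. They do not show that training finds the weights, and we have not optimized the constants $C$. The leading constant on other meshes, the true size of the second-order term, and the optimal depth on strongly graded meshes remain open.
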